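# A Direct Proof of the Information-Theoretic Bounds on the Minimum Bayesian Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gouverneur, Rodríguez-Gálvez, Oechtering, and Skoglund [1] bounded the minimum Bayesian regret (MBR) of a Markov decision process by sums of relative entropies and of Wasserstein distances. For online optimization with partial feedback, they showed that their Wasserstein bound lies below the entropy bounds of Russo and Van Roy [2]. We give simpler proofs of these results, with the same constants. Drawing all the randomness of Thompson sampling in advance removes the need for a data processing inequality. Under partial feedback, the whole sum of Wasserstein distances is the mean of an importance-weighted martingale evaluated at the optimal action. The relative entropy bound and both entropy bounds then follow from one consequence of $x\le e^x-1$.

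## I. Introduction

An agent that controls an unknown Markov decision process (MDP) must learn the environment while collecting rewards. When the environment is drawn from a known prior, the unavoidable cost of this learning is the *minimum Bayesian regret*. It was introduced in [1] as a sequential counterpart of the minimum excess risk of Xu and Raginsky [3].

The main result of [1] bounds the MBR by statistical distances between two trajectories: that of an agent who knows the environment, and that of Thompson sampling. The proof rests on a data processing inequality, established by changing the policy one round at a time and tracking the resulting processes. The bounds were later used to control the minimax regret [4].

A second argument in [1] recovers the entropy bounds of [2]. It follows the information-ratio method of [2], which also underlies later extensions such as [5]. Pinsker's inequality turns distances into relative entropies. The Cauchy–Schwarz inequality over actions and the addition of off-diagonal terms produce a mutual information. The Cauchy–Schwarz inequality over time and the chain rule then produce an entropy.

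Here the first argument is replaced by a single conditioning, and the second by a single exponential moment bound.

*Structure of the paper.* Section II lists the contributions and the origin of the tools. Section III proves the elementary inequalities we need, and Section IV recalls the model. Sections V and VI treat general and static MDPs. Section VII concludes.

## II. Contributions

The bounds are due to [1], [2]. This paper contributes the following proofs.

1. A direct derivation of the general bounds [1, Propositions 1–2, Corollaries 1–2] and of their static versions [1, Propositions 3–4, Corollaries 3–4]. It keeps the comparison with Thompson sampling from [1]. It needs no knowledge or processing kernels, no data processing inequality, and no duality theorem.
2. A different proof of both entropy bounds in [1, Corollary 5]. It uses no mutual information, chain rule, Pinsker inequality, or Cauchy–Schwarz inequality. The two bounds differ only in the choice of a weight.

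The individual tools are known. Viewing a randomized policy as a mixture of deterministic ones is classical [6], and exchanging a posterior sample with the true parameter is the basic step of [7]. Lemma 1 is the usual exponential moment method, which Russo and Zou [8] used to bound the mean of an adaptively selected variable. Lemma 2 is standard and uses only the elementary halves of the Donsker–Varadhan and Kantorovich–Rubinstein formulas.

The closest precedent we know for the second proof is the work of Seldin et al. [9], who combine a change of measure with martingales built from the importance weights of [10]. Their Hoeffding–Azuma bound depends on the smallest sampling probability. We keep the weights random and evaluate them only at the optimal action, where their second moment is at most the number of actions. The same cancellation is implicit in [2] and in Zhang's decoupling argument [11].

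## III. Notations and preliminaries

All spaces are standard Borel, all maps are measurable, and logarithms are natural. We write $\mathbb P_{X|Y}$ for a conditional law, $Pf$ for $\int f\,dP$, and $\mathrm H$ for the Shannon entropy. The relative entropy is $D(P\|Q)=P\log\frac{dP}{dQ}$ if $P\ll Q$, and $+\infty$ otherwise. A bound containing an infinite relative entropy is read as $+\infty$.

For a cost $c\ge0$, let $\mathbb W_c(P,Q)$ be the infimum of $\mathbb E[c(X,X')]$ over couplings with $X\sim P$ and $X'\sim Q$. We write $\mathbb W$ when $c$ is the discrete metric $\mathbf 1\{x\ne x'\}$. In that case it is the total variation distance:

$$\mathbb W(P,Q)=\max_B\,\big(P(B)-Q(B)\big).\tag{1}$$

If $P\ll Q$, the maximum is attained at $B=\{dP/dQ>1\}$.

A function $f$ is $\sigma^2$-sub-Gaussian under $Q$ if $Qe^{\lambda(f-Qf)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Hoeffding's lemma [12] states that every $[0,1]$-valued function is $\frac14$-sub-Gaussian.

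**Lemma 1.** *Let $Z,V,J$ be integrable random variables with $V\ge0$. If $\mathbb E\big[e^{\lambda Z-\lambda^2V/2-J}\big]\le1$ for all $\lambda>0$, then*

$$\mathbb E[Z]\le\sqrt{2\,\mathbb E[V]\,\mathbb E[J]}.$$

*Proof.* Since $x\le e^x-1$, we have $\lambda\mathbb E[Z]\le\mathbb E[J]+\lambda^2\mathbb E[V]/2$. Letting $\lambda\downarrow0$ shows that $\mathbb E[J]\ge0$. Divide by $\lambda$ and take the infimum over $\lambda>0$. ∎

**Lemma 2.** *Let $f$ be integrable under $P$ and $Q$.*

*(a) If $f$ is $\sigma^2$-sub-Gaussian under $Q$, then $(P-Q)f\le\sqrt{2\sigma^2D(P\|Q)}$.*

*(b) If $f(x)-f(x')\le Lc(x,x')$ for all $x,x'$, then $(P-Q)f\le L\,\mathbb W_c(P,Q)$.*

*Proof.* For (a), assume $D(P\|Q)<\infty$. Apply Lemma 1 under $P$ with $Z=f-Qf$, $V=\sigma^2$, and $J=\log\frac{dP}{dQ}$. Its hypothesis holds because $P(ge^{-J})\le Qg$ for every $g\ge0$. For (b), integrate the assumed inequality against any coupling. ∎

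## IV. Model and Definitions

### A. Markov decision process

A parameter $\Theta\in\mathcal O$ is drawn from a prior, and the state $S_1$ is drawn given $\Theta$. In round $t=1,\dots,T$, the agent sees $S_t$ and chooses $A_t\in\mathcal A$. Using fresh randomness, the environment draws an outcome $Y_t$ from a kernel depending on $(S_t,\Theta)$, and the next state from a kernel depending on $(S_t,A_t,\Theta)$. The reward is $R_t=r(Y_t,A_t)$. The history is $H^t=(S_i,A_i,R_i)_{i<t}$, so $H^1$ is empty.

### B. Static state MDP and multi-armed bandit problem

In a *multi-armed bandit*, the state is constant and independent of the parameter and outcomes. It is therefore omitted.

*Online optimization with partial feedback* is the variant in which $\mathcal A$ is finite, $Y_t=(Y_{t,a})_{a\in\mathcal A}$, and $r(Y_t,a)=r'(Y_{t,a})$. Its history is $H^t=(A_i,Y_{i,A_i})_{i<t}$. The arguments of Section V apply verbatim to either kind of history.

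### C. The minimum Bayesian regret

For an MDP $\Phi$, let $R_\Phi$ be the supremum of $\mathbb E[\sum_tR_t]$ over the deterministic policies $A_t=\varphi_t(S_t,H^t)$ for which this expectation is defined. As in [1, Assumption 1], let $\psi^\star$ be optimal among the policies $A_t=\psi_t(S_t,\Theta)$. Stars denote the variables along its trajectory. Then

$$\mathrm{MBR}_\Phi:=\mathbb E\Big[\sum_{t=1}^TR^\star_t\Big]-R_\Phi.$$

Hats denote the trajectory of *Thompson sampling*, which draws $\hat\Theta_t$ from $\mathbb P_{\Theta|\hat H^t}$ and plays $\hat A_t=\psi^\star_t(\hat S_t,\hat\Theta_t)$. The rewards $R_t^\star$ and $\hat R_t$ are taken to be integrable, as is implicit in the termwise expansion [1, Eq. (1)].

## V. Upper bounds on the Minimum Bayesian Regret

We first write the regret of Thompson sampling in a form to which Lemma 2 applies. Set

$$P_t=\mathbb P_{Y^\star_t,S^\star_t|\Theta},\qquad Q_t=\mathbb P_{\hat Y_t,\hat S_t|\hat H^t},\qquad f_{t,\theta}(y,s)=r\big(y,\psi^\star_t(s,\theta)\big).$$

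### A. The Thompson sampling regret

**Lemma 3.** *For every MDP $\Phi$,*

$$\mathrm{MBR}_\Phi\le\sum_{t=1}^T\mathbb E[R^\star_t-\hat R_t]=\sum_{t=1}^T\mathbb E\big[(P_t-Q_t)f_{t,\Theta}\big].$$

*Proof.* Before the interaction, draw independent uniform variables $U=(U_1,\dots,U_T)$, independently of the environment. Identify $\mathcal O$ with a Borel subset of $\mathbb R$ and realize the samples as $\hat\Theta_t=q_t(\hat H^t,U_t)$. Here $q_t(h,\cdot)$ is the quantile function of $\mathbb P_{\Theta|\hat H^t=h}$, set to a fixed point of $\mathcal O$ on the null set where it leaves $\mathcal O$.

Given $U=u$, the agent follows the deterministic policy $(s,h)\mapsto\psi^\star_t(s,q_t(h,u_t))$. Hence $\mathbb E[\sum_t\hat R_t\mid U]\le R_\Phi$ almost surely, which gives the inequality.

For the equality, conditioning on $\Theta$ gives $\mathbb E[R_t^\star]=\mathbb E[P_tf_{t,\Theta}]$. Given $\hat H^t$, the sample $\hat\Theta_t$ is independent of $(\hat Y_t,\hat S_t)$ and has the same law as $\Theta$. These two facts give, in turn,

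$$\mathbb E[\hat R_t]=\mathbb E[Q_tf_{t,\hat\Theta_t}]=\mathbb E[Q_tf_{t,\Theta}].\tag{2}$$

The same identities for $|r|$ show that $f_{t,\Theta}$ is almost surely integrable under $P_t$ and $Q_t$. ∎

### B. Sub-Gaussian reward functions

**Proposition 1** ([1, Proposition 1]). *If $f_{t,\theta}$ is $\sigma_t^2$-sub-Gaussian under $\mathbb P_{\hat Y_t,\hat S_t|\hat H^t=h}$ for all $t,\theta,h$, then*

$$\mathrm{MBR}_\Phi\le\sum_{t=1}^T\mathbb E\Big[\sqrt{2\sigma_t^2D(P_t\|Q_t)}\Big].$$

*Proof.* In Lemma 3, apply Lemma 2(a) for each value of $(\Theta,\hat H^t)$. ∎

### C. Lipschitz reward functions

In [1], the metric $\rho$ is given on outcome–action pairs, while $P_t$ and $Q_t$ are laws of outcome–state pairs. We make the link explicit by comparing states through the actions they induce:

$$c_{t,\theta}\big((y,s),(y',s')\big)=\rho\big((y,\psi^\star_t(s,\theta)),(y',\psi^\star_t(s',\theta))\big).$$

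The Appendix shows that some such link is necessary.

**Proposition 2** ([1, Proposition 2]). *If $r$ is $L$-Lipschitz under $\rho$, then*

$$\mathrm{MBR}_\Phi\le L\sum_{t=1}^T\mathbb E\big[\mathbb W_{c_{t,\Theta}}(P_t,Q_t)\big].$$

*The bound also holds for any metric on outcome–state pairs under which every $f_{t,\theta}$ is $L$-Lipschitz.*

*Proof.* In Lemma 3, apply Lemma 2(b) for each value of $(\Theta,\hat H^t)$. The comparison is pointwise, so no measurable choice of couplings is needed. ∎

### D. Bounded reward functions

**Corollary 1** ([1, Corollaries 1–2]). *If $r$ takes values in $[0,1]$, then*

$$\mathrm{MBR}_\Phi\le\sum_{t=1}^T\mathbb E[\mathbb W(P_t,Q_t)]\le\sum_{t=1}^T\mathbb E\Big[\sqrt{\tfrac12D(P_t\|Q_t)}\Big].$$

*Proof.* For $0\le f\le1$,

$$(P-Q)f\le\mathbb W(P,Q)\le\sqrt{\tfrac12D(P\|Q)}.\tag{3}$$

The first step is Lemma 2(b). The second is Lemma 2(a) for the indicators in (1), with $\sigma^2=\frac14$. Insert (3) in Lemma 3. ∎

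## VI. Upper bounds for static MDPs

Let $\Pi$ be one of the problems of Section IV-B. The outcomes do not depend on the actions, so both trajectories can share them. As in [1], the optimal policy plays a fixed action $A^\star=\gamma^\star(\Theta)$, and $\hat A_t=\gamma^\star(\hat\Theta_t)$. Conditioning $R_t^\star$ on $(A^\star,\hat H^t)$ and using (2) for $\hat R_t$ gives

$$\mathbb E[R^\star_t-\hat R_t]=\mathbb E\Big[\big(\mathbb P_{Y_t|A^\star,\hat H^t}-\mathbb P_{Y_t|\hat H^t}\big)\,r(\cdot,A^\star)\Big].\tag{4}$$

### A. Multi-armed bandit problem

**Proposition 3** ([1, Proposition 3, Corollary 3]). *If $r$ takes values in $[0,1]$, then*

$$\mathrm{MBR}_\Pi\le\sum_{t=1}^T\mathbb E\big[\mathbb W(\mathbb P_{Y_t|A^\star,\hat H^t},\mathbb P_{Y_t|\hat H^t})\big]\le\sum_{t=1}^T\sqrt{\tfrac12\mathrm I(Y_t;A^\star|\hat H^t)},$$

*where $\mathrm I(Y_t;A^\star|\hat H^t)=\mathbb E\big[D(\mathbb P_{Y_t|A^\star,\hat H^t}\|\mathbb P_{Y_t|\hat H^t})\big]$.*

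*Proof.* Combine Lemma 3, (4), and (3), and use the concavity of the square root. ∎

### B. Online optimization with partial feedback problem

Define

$$P_{t,a}=\mathbb P_{Y_{t,a}|A^\star=a,\hat H^t},\qquad Q_{t,a}=\mathbb P_{Y_{t,a}|\hat H^t},\qquad\Delta=\sum_{t=1}^T\mathbb E\big[\mathbb W(P_{t,A^\star},Q_{t,A^\star})\big].$$

In [1], the two laws in $\Delta$ are written $\mathbb P_{Y_{t,A^\star}|A^\star,\hat H^t}$ and $\mathbb P_{Y_{t,A^\star}|\hat H^t}$.

**Proposition 4** ([1, Proposition 4, Corollary 4]). *If $r'$ takes values in $[0,1]$, then*

$$\mathrm{MBR}_\Pi\le\sum_{t=1}^T\mathbb E[R_t^\star-\hat R_t]\le\Delta\le\sum_{t=1}^T\mathbb E\Big[\sqrt{\tfrac12D(P_{t,A^\star}\|Q_{t,A^\star})}\Big].$$

*Proof.* The right side of (4) equals $\mathbb E[(P_{t,A^\star}-Q_{t,A^\star})r']$. Apply Lemma 3 and (3). ∎

It remains to show that $\Delta$ lies below the bounds of [2]. We attach a martingale to each action, so that $\Delta$ is the mean of the one selected by $A^\star$.

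**Proposition 5** ([1, Corollary 5]). *For every online optimization problem with partial feedback,*

$$\Delta\le\sqrt{\tfrac12|\mathcal A|\,\mathrm H(A^\star)\,T}.$$

*If each coordinate $Y_{t,a}$ determines the whole outcome $Y_t$, then*

$$\Delta\le\sqrt{\tfrac12\mathrm H(A^\star)\,T}.$$

*Proof.* Let $p_{t,a}=\mathbb P(A^\star=a\mid\hat H^t)$, and note that $p_{t,A^\star}>0$ almost surely. Set

$$G_{t,a}=\mathbf 1\big\{\mathbb P(A^\star=a\mid\hat H^t,Y_{t,a})>p_{t,a}\big\},\qquad\xi_{t,a}=G_{t,a}-\mathbb E[G_{t,a}\mid\hat H^t].$$

When $p_{t,a}>0$, Bayes' rule shows that $G_{t,a}$ indicates whether $dP_{t,a}/dQ_{t,a}$ exceeds $1$ at $Y_{t,a}$. Hence (1) gives $\Delta=\sum_t\mathbb E[\xi_{t,A^\star}]$.

With the convention $0/0=0$, define

$$w_{t,a}=\frac{\mathbf 1\{\hat A_t=a\}}{p_{t,a}},\qquad Z_a=\sum_{t=1}^Tw_{t,a}\xi_{t,a},\qquad V_a=\frac14\sum_{t=1}^Tw_{t,a}^2.$$

Given $(\hat H^t,A^\star,Y_t)$, the value $\xi_{t,A^\star}\in[-1,1]$ is fixed and $\hat A_t$ has law $p_{t,\cdot}$. So $w_{t,A^\star}$ has conditional mean $1$ and conditional second moment $1/p_{t,A^\star}$. Since $\mathbb E[1/p_{t,A^\star}\mid\hat H^t]=|\{a:p_{t,a}>0\}|$, we obtain

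$$\mathbb E[Z_{A^\star}]=\Delta,\qquad\mathbb E[V_{A^\star}]\le|\mathcal A|\,T/4.\tag{5}$$

Now fix $a$ and $\lambda>0$. Given $(\hat H^t,\hat A_t)$, the weight $w_{t,a}$ is fixed and $\xi_{t,a}$ is a centered indicator, because $\hat A_t$ and $Y_t$ are independent given $\hat H^t$. By Hoeffding's lemma,

$$\mathbb E\big[e^{\lambda w_{t,a}\xi_{t,a}-\lambda^2w_{t,a}^2/8}\,\big|\,\hat H^t\big]\le1.\tag{6}$$

The exponential in (6) is a function of $\hat H^{t+1}$, since $w_{t,a}$ vanishes unless $Y_{t,a}$ is recorded. The product of these exponentials over $t$ is $M_a:=e^{\lambda Z_a-\lambda^2V_a/2}$, so the tower property gives $\mathbb E[M_a]\le1$. Therefore

$$\mathbb E[p_{1,A^\star}M_{A^\star}]\le\sum_{a\in\mathcal A}p_{1,a}\,\mathbb E[M_a]\le1.$$

This is the hypothesis of Lemma 1 for $Z_{A^\star}$, $V_{A^\star}$, and $J=-\log p_{1,A^\star}$. As $\mathbb E[J]=\mathrm H(A^\star)$, the first bound follows from (5).

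If each coordinate determines $Y_t$, then $\xi_{t,a}$ is already a function of $\hat H^{t+1}$. The same argument applies with $w_{t,a}=1$ and $V_a=T/4$, and gives the second bound. ∎

**Remark 1.** To obtain only the regret bounds of [2], take $G_{t,a}=r'(Y_{t,a})\in[0,1]$. By (4), $\mathbb E[Z_{A^\star}]$ is then exactly the regret of Thompson sampling, and no distance between distributions enters the proof.

## VII. Conclusion

The general MBR bounds of [1] follow from conditioning once on the sampler's randomness and comparing the means of one function under two laws. The entropy bounds follow from evaluating a family of martingales at the optimal action. Lemma 1 serves both purposes: a log-likelihood ratio in the role of $J$ yields a relative entropy, and the negative log-prior of the optimal action yields its entropy.

## Appendix: Extra remarks

**Remark 2 (the metric in Proposition 2).** The metric on outcome–state pairs cannot be arbitrary. Let $T=1$, let $S_1$ and $\Theta$ be independent uniform bits, and take $Y_1=S_1\oplus\Theta$ and $r(y,a)=\mathbf 1\{y=a\}$. The reward is $1$-Lipschitz under the discrete metric, and $\mathrm{MBR}_\Phi=\frac12$. However, $P_1$ and $Q_1$ have the same outcome marginal. Their Wasserstein distance under the metric $\mathbf 1\{y\ne y'\}+\varepsilon\mathbf 1\{s\ne s'\}$ is therefore at most $\varepsilon$.

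**Remark 3 (unbounded rewards in static MDPs).** By the tower property, (4) still holds when its first law is conditioned on $A^\star$ alone, or on $\Theta$. Applying Lemma 2 in place of (3) gives the sub-Gaussian and Lipschitz variants in [1, Appendix B]. In the Lipschitz variants, the metric is the one on the space carrying the two laws being compared.
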